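# Minimax Regret up to a Universal Constant for Markov Decision Processes with Recursive Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic tabular reinforcement learning in which an optimized certainty equivalent (OCE) with concave utility $u$ is applied at every step. The upper and lower regret bounds of Xu, Gao and He (2023) differ by $\sqrt S$, by logarithms, and by a factor exponential or worse in the horizon $H$. We identify a quantity $\Phi_u(H)$ and give an algorithm whose regret over $K$ episodes is at most $216\,\Phi_u(H)\sqrt{SAK}+o(\sqrt K)$. For every utility and all large $S$, we prove a lower bound of the same form with constant $1/12$. We then evaluate $\Phi_u(H)$. For the mean-variance criterion with parameter $c$, it equals $\sqrt{H!}\,((2-\sqrt2)\sqrt c)^H$ up to a polynomial in $H$. For long horizons this criterion is therefore much harder to learn than CVaR or entropic risk.

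## 1 Introduction

A reinforcement learning (RL) agent has to act in an environment while it is still estimating it. When rare bad outcomes matter, expected return is a poor objective. A standard remedy is to replace the expectation in the Bellman equation by a risk measure. Xu, Gao and He (2023) did this with the optimized certainty equivalent, which includes mean-variance, conditional value-at-risk (CVaR) and entropic risk. For a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, their main theorem bounds the regret over $K$ episodes by

$$\tilde O\Big(\sum_{h=1}^H|u(h-H)|\;S\sqrt{AK\prod_{j<h}u'_-(j-H)}\Big).\tag{1}$$

Their lower bound has $\sqrt S$ in place of $S$ and contains no product of slopes. They left the correct dependence on $S$ and $H$ open.

In this paper we determine the coefficient of $\sqrt{SAK}$ in the minimax regret, for large $S$ and $K$, up to a numerical factor that is the same for all utilities and horizons. No logarithm and no power of $H$ is lost. The answer also shows what is behind the product in (1). Exponential growth in $H$ is unavoidable for every OCE other than the mean, and factorial growth is unavoidable for mean-variance.

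The upper bound rests on two ingredients.

- **(a) A two-dimensional description of the noise.** To first order, the sampling error of a transition vector affects all near-optimal policies through only two statistics. This holds even when $u$ has kinks, and it removes $\sqrt S$.
- **(b) A signed bonus.** We use a $1/n$ bonus from which a fraction of its earlier value is subtracted. The negative part cancels the logarithm that normally comes from summing bonuses. The leading term is then controlled by second moments alone.

The lower bound turns any chain that nearly attains $\Phi_u(H)$ into a family of hard MDPs.

### 1.1 Related Work

The closest work is Xu et al. (2023), whose model and change-of-measure inequality we use. Liang and Luo (2024) treat Lipschitz dynamic risk measures, and their bounds do not improve (1) for OCEs. OCE objectives have since been studied with a generative model (Mortensen and Talebi, 2026) and offline (Wang et al., 2026).

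Du et al. (2023) introduced online RL with iterated CVaR. Chen et al. (2024) proved that a factor $\alpha^{-(H-1)/2}$ is necessary in linear mixture MDPs, and our CVaR example uses the chain idea of these two papers. For entropic risk, Fei et al. (2021) obtained regret with a factor $e^{|\beta|H}$, and Essakine and Vernade (2026) found the sharp exponent for policy identification. He et al. (2025) showed that ratios of worst-case to nominal visitation probabilities govern online robust RL.

In risk-neutral RL, Azar et al. (2017) and Domingues et al. (2021) determine the rate $\sqrt{H^3SAK}$ up to logarithms. Zamir et al. (2026) removed the logarithms for large $K$, using bonuses adapted from the MOSS bandit algorithm. We know of no earlier matching bounds for general OCEs.

Several of our tools are borrowed. Bonuses of order $1/n$ appear in Ménard et al. (2021) and Lee and Oh (2025). Action elimination goes back to Even-Dar et al. (2006). The potential in Lemma 9 is the least-squares potential of Lai and Wei (1982). The testing step in the lower bound follows Auer et al. (2002).

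**Paper Organization.** Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 contains the results and examples, Section 5 outlines the main proof, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Problem Formulation

### 2.1 The Optimized Certainty Equivalent

Let $u:\mathbb R\to\mathbb R$ be concave and nondecreasing, with $u(0)=0$ and $1\in\partial u(0)$. For vectors on a finite set, write $pf=\sum_yp(y)f(y)$. The OCE of $v$ under a distribution $p$ (Ben-Tal and Teboulle, 2007) is

$$\rho_p(v)=\sup_{\lambda\in\mathbb R}\{\lambda+p\,u(v-\lambda)\}.$$

It is monotone in $v$, commutes with adding constants, and lies between $\min v$ and $pv$.

The supremum is attained in $[\min v,\max v]$, and we call a maximizer in that interval a *threshold*. By first-order optimality, every threshold $\lambda$ has a *density*: a function $\Lambda$ with $\Lambda(y)\in\partial u(v(y)-\lambda)$ and $p\Lambda=1$. We call $(p,v)$ *regular* if all its thresholds give the same function $u(v-\lambda)$ up to an additive constant. A unique threshold is enough for this.

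Throughout, $H\ge2$ and $L=u'_-(1-H)\ge1$. Xu et al. allow $u$ to equal $-\infty$, but (1) involves $L$. When $L<\infty$, continuing $u$ linearly below $1-H$ changes no value function.

### 2.2 Episodic Risk-Sensitive MDPs with Recursive OCE

An MDP $\mathcal M$ has unknown transitions $P_h(\cdot|s,a)$, known rewards $r_h(s,a)\in[0,1]$, and a known initial distribution $\mu$. A fixed initial state is a special case. The value of a deterministic policy $\pi$ is defined by $V^\pi_{H+1}=0$ and

$$V_h^\pi=r_h(s_h,a_h)+\rho_{P_h(\cdot|s_h,a_h)}(V^\pi_{h+1}).$$

Policies may be required to be Markov, as in Xu et al., or allowed to depend on $(s_1,\dots,s_h)$. **Our theorems hold under either convention.** Under the second, $V^\pi_{h+1}$ is viewed as a function of $s_{h+1}$ with the earlier states fixed.

Backward induction gives a Markov policy $\pi^*$ that is optimal at every step and state, with values $V_h^*$ and $Q_h^*$. Put $J(\pi)=\mu V_1^\pi$. If $\pi^k$ is played in episode $k$, the regret is

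$$\mathrm{Regret}(\mathcal M,\mathbf{algo},K)=E\sum_{k=1}^K\big(J(\pi^*)-J(\pi^k)\big).$$

Let $R_K^*$ be the infimum over algorithms of the supremum of the regret over MDPs with the given $S,A,H$.

### 2.3 The Constant $\Phi_u(H)$

A *tree* is a finite Markov chain with $H$ levels in which every node below level 1 has a single parent. It may have several roots, with an initial distribution on them. Each node $x$ has a reward $r(x)\in[0,1]$. A node above level $H$ also has a positive distribution $p_x$ on its children. Values are $v(x)=r(x)+\rho_{p_x}(v)$, with $v=r$ at level $H$.

The tree is *regular* if every pair $(p_x,v)$ is regular. In a regular tree, fix a threshold $\lambda_x$ and a density at each internal node. Let $d(x)$ be the probability of reaching $x$. Let $W(x)$ be the product of the densities along the path to $x$, so that $W=1$ at the roots. Put

$$f_x=u(v-\lambda_x),\qquad\sigma_x^2=\mathrm{Var}_{p_x}(f_x),\qquad\Sigma_h=\sum_{x\text{ at level }h}d(x)W(x)^2\sigma_x^2 .$$

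We define

$$\Phi=\Phi_u(H)=\sup\sum_{h=1}^{H-1}\sqrt{\Sigma_h},\tag{2}$$

where the supremum is over regular trees, thresholds and densities. Informally, $\sigma_x$ is the noise in one observed transition, and $W(x)$ amplifies it on its way to the root. Actions and learning play no part in (2).

Lemma 3 provides weights $\eta_1,\dots,\eta_{H-1}>0$, depending only on $(u,H)$, such that

$$\sum_h\eta_h=\Phi^2,\qquad\sum_h\Sigma_h/\eta_h\le1\ \text{ for every regular tree.}\tag{3}$$

## 3 The OCE-SB Algorithm

The letters SB stand for signed bonus. We write $i=(h,s,a)$ with $h<H$, and put $P_i=P_h(\cdot|s,a)$ and $\eta_i=\eta_h$. Let $d_i^\pi$ be the probability that $\pi$ visits $i$.

The algorithm builds a single list of policies $\pi_1,\pi_2,\dots$ and runs in blocks. Each block plays the list from its beginning and keeps its own counts. After $t$ episodes of a block, $n_i(t,s')$ counts transitions from $i$ to $s'$, and $n_i(t)=\sum_{s'}n_i(t,s')$. Let $\hat P_i$ be the empirical distribution, taken to be uniform if $n_i(t)=0$. The quantities $\hat J,\hat V_h^\pi,\hat d_i^\pi$ are computed under $\hat P$. Set

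$$T_0=\lceil K^{6/7}\rceil,\qquad n_0=\sqrt{T_0},\qquad N=\sum_i\eta_i=SA\Phi^2,$$

$$\iota=1+\log(8S^2AHK^4),\qquad\zeta_i=\frac{8LHS^2\iota^2}{\sqrt{n_i(t)+1}}.$$

**Algorithm 1 (OCE-SB).** Stop as soon as $K$ episodes have been played in total.

*Block 0.* Initially all actions are active. For $t=0,\dots,T_0-1$:

1. For $h=H,\dots,1$ and every $s$:
   - For active $a$, put $Q_H^\pm(s,a)=r_H(s,a)$. If $h<H$, put $Q_h^\pm(s,a)=r_h(s,a)+\rho_{\hat P_i}(V^\pm_{h+1})\pm\zeta_i$, clipped to $[0,H-h+1]$.
   - Permanently deactivate $a$ at $(h,s)$ if $Q_h^+(s,a)<Q_h^-(s,a')$ for some active $a'$.
   - Let $V_h^\pm(s)$ be the maximum of $Q_h^\pm(s,\cdot)$ over the active actions.
2. Let $\Pi_t$ be the set of policies that use only active actions. Play a policy $\pi_{t+1}\in\Pi_t$ maximizing $\hat\omega_t(\pi)=\sum_i\hat d_i^\pi/(n_i(t)+1)$.

*Blocks $\ell=1,2,\dots$* Put $\Pi=\Pi_{T_0-1}$, $T=T_\ell=2^{\ell-1}T_0$ and $\gamma=\gamma_\ell=4\sqrt{T/N}$.

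3. Reset the counts and replay $\pi_1,\dots,\pi_T$.
4. For $t=T,\dots,2T-1$, play a policy $\pi_{t+1}\in\Pi$ that maximizes, to within $1/K$,

$$\hat J(\pi)+\gamma\sum_i\eta_i\hat d_i^\pi\Big(\frac1{n_i(t)+n_0}-\frac1{8(n_i(T)+n_0)}\Big).\tag{4}$$

**Remark 1.** The bonus in (4) contains no variance estimate and no confidence level. It turns negative once a count has grown about ninefold since the end of the replay.

**Remark 2.** Block 0 is ordinary dynamic programming. Over Markov policies, we maximize (4) by enumeration. If history-dependent policies are allowed, then, given $\eta$, this takes time polynomial in $S,A,H,L,K$, using value targets as in McMahan (2024).

To see this, let $\epsilon=1/(KH(S+L+1))$. Restrict $\lambda$ to multiples of $\epsilon$ in $[0,H-1]$. Round each reward and each term $\hat P_i(s')u(v(s')-\lambda)$ down to a multiple of $\epsilon$. This lowers the value of any policy by at most $1/K$. Let $F_h(s,w)$ be the largest expected sum of bonuses among continuations with rounded value at least $w$. For a fixed action and $\lambda$, computing $F_h$ from $F_{h+1}$ means choosing one target per next state. That is a multiple-choice knapsack problem with integer sizes $O(LH/\epsilon)$. Finally, maximize $w+F_1(s,w)$ for each initial state.

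## 4 Main Results

We begin with the upper bound.

**Theorem 1.** *There is an absolute constant $c_0$ such that, for every utility $u$, every MDP and every $K\ge3$,*

$$\mathrm{Regret}(\mathcal M,\textbf{OCE-SB},K)\le216\,\Phi_u(H)\sqrt{SAK}+(SAHL^H\log K)^{c_0}K^{3/7}.$$

*Moreover,*

$$\frac14\le\Phi_u(H)\le\frac12\sum_{h<H}|u(h-H)|\sqrt{\prod_{j<h}u'_-(j-H)}.\tag{5}$$

By (5), the leading term improves (1) for every utility, by at least $\sqrt S$ and all the logarithms. The next theorem shows that only a numerical factor is left to gain.

**Theorem 2.** *Fix $u$, $H$, $S$ and $A\ge2$. For every regular tree with at most $S/2$ nodes per level,*

$$\liminf_{K\to\infty}\frac{R_K^*}{\sqrt{SAK}}\ge\frac1{8\sqrt2}\sum_{h=1}^{H-1}\sqrt{\Sigma_h}.$$

*If the tree has one root, the same holds over MDPs with a fixed initial state, with the sum starting at $h=2$.*

Since $8\sqrt2<12$, a tree that nearly attains (2) gives the following.

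**Corollary.** *For every $u$ and $H$ there is $S_0$ such that, for all $S\ge S_0$ and $A\ge2$,*

$$\frac{\Phi_u(H)}{12}\le\liminf_{K\to\infty}\frac{R_K^*}{\sqrt{SAK}}\le\limsup_{K\to\infty}\frac{R_K^*}{\sqrt{SAK}}\le216\,\Phi_u(H).$$

### 4.1 Examples and Comparisons to Related Work

**Theorem 3.**

*(a) Mean-variance. Let $u(t)=t-ct^2$ for $t\le\frac1{2c}$ and $u(t)=\frac1{4c}$ otherwise, where $c>0$. There is $C=C(c)$ such that*

$$H^{-C}\le\frac{\Phi_u(H)}{\sqrt{H!}\,\big((2-\sqrt2)\sqrt c\,\big)^H}\le H^C.$$

*(b) CVaR. If $u(t)=\min\{t,0\}/\alpha$ with $0<\alpha<1$, then*

$$\sqrt{1-\alpha}\le\alpha^{(H-1)/2}\,\Phi_u(H)\le(1-\sqrt\alpha)^{-2}.$$

*(c) Entropic risk. If $u(t)=(e^{\beta t}-1)/\beta$ with $\beta<0$, then*

$$\Phi_u(H)\le\sqrt{H-1}\,\sinh\big(|\beta|(H-1)/2\big)/|\beta|.$$

*(d) If $u(t)=(t+1-e^{-t})/2$, then $\log\Phi_u(H)=\Theta(H^2)$ as $H\to\infty$.*

*(e) If $\rho_p(v)\ne pv$ for some $(p,v)$, then $\Phi_u(H)$ grows at least exponentially in $H$.*

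The lower bounds in (a), (b) and (d) yield regret lower bounds with a fixed initial state and any $S\ge4$. For this we need $H\ge3$ in (b), and large $H$ in (a) and (d).

#### 4.1.1 Mean-variance Model

- **Upper bound.** The horizon factor in (1) is $\sqrt{H!}\,(2c)^{H/2}$, up to a polynomial. Theorem 1 divides it by $(1+\sqrt2)^H$.
- **Lower bound.** Xu et al. give $\Omega((H+cH^2)\sqrt{SAHK})$. Theorem 2 raises the horizon factor from polynomial to factorial, with the exact exponential base.

#### 4.1.2 (Iterated) CVaR

- **Upper bound.** For $\alpha\le1/2$, our leading term is $O(\sqrt{SAK/\alpha^{H-1}})$. This improves (1) by $\sqrt{S/\alpha}$ and the logarithms.
- **Lower bound.** Theorem 2 matches it up to a numerical constant.

#### 4.1.3 Entropic Risk

Part (c) replaces the factor $e^{\Theta(|\beta|H^2)}$ in (1) by $e^{|\beta|(H-1)/2}$. Part (d) shows that this saving is fragile. Its utility is the average of a linear and an exponential utility, and yet it forces a factor $e^{\Theta(H^2)}$ on every algorithm.

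### 4.2 Discussion on Tightness of the Regret Bounds

Our bounds match in the leading term only. That term dominates once $K$ exceeds a fixed power of $SAHL^H$, and for smaller $K$ the bound (1) can be better. In the risk-neutral case, Zamir et al. (2026) have a much smaller second term than ours.

For a general utility, the corollary uses a random initial state, and $S_0$ is not explicit. Neither restriction affects Theorem 1 or the mean-variance and CVaR results.

## 5 Proof Sketch of Theorem 1

**Step 1: Localization.** Up to lower-order prefactors, block 0 costs $\sqrt{T_0}$. Afterwards $\pi^*\in\Pi$. Every policy in $\Pi$ is nearly optimal along its own trajectories, and it is well covered by $\pi_1,\dots,\pi_{T_0}$.

**Step 2: Reducing the noise.** At each $i$ we project the empirical error onto two functions: $u(V^*_{h+1}-\lambda)$ and the density $\Lambda$. This gives a two-dimensional martingale $Z_i$ and a surrogate kernel. Concavity of $u$ shows that the surrogate and $\hat P$ give almost the same value to every policy in $\Pi$. Integrating a derivative bound from $P$ to the surrogate, and using (3), gives

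$$|\hat J(\pi)-J(\pi)|\le\Big(2\sum_i\eta_id_i^\pi|Z_i|^2/m_i^2\Big)^{1/2}+o(K^{-1/2}),$$

where $m_i$ is a predictable version of the count.

**Step 3: Bounding the regret.** We compare (4) at $\pi_{t+1}$ and at $\pi^*$. The signed bonuses collected in a block total $O(\gamma N)$, however fast the counts grow. The remaining term measures how poorly $\pi^*$ is covered, and it telescopes across blocks.

## 6 Conclusion and Future Work

For every concave utility, the variance functional (2) gives the leading term of the minimax regret up to a universal constant when the state space is large. Three questions remain: how far the second term in Theorem 1 can be reduced, how small $S_0$ can be, and whether the bound can be attained efficiently with Markov policies.

## Appendix A. Preliminary Lemmas

Along a trajectory we write $i_h=(h,s_h,a_h)$.

**Lemma 1.** *Let $v,v'$ take values in $[0,H-1]$.*

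*(a) If $\Lambda$ is a density for $(p,v)$, then $\rho_p(v')\le\rho_p(v)+p[\Lambda(v'-v)]$. Hence $|\rho_p(v')-\rho_p(v)|\le L\,p|v'-v|$.*

*(b) For some threshold $\lambda'$ of $(p,v)$ or of $(p',v)$,*

$$|\rho_{p'}(v)-\rho_p(v)|\le|(p'-p)u(v-\lambda')|\le LH\|p'-p\|_1.$$

*(c) If $V',V''$ are the values of one policy under kernels $P',P''$, then*

$$|V'_h-V''_h|\le L^HE^{P''}\Big[\sum_{j=h}^{H-1}\big|\rho_{P'_{i_j}}(V'_{j+1})-\rho_{P''_{i_j}}(V'_{j+1})\big|\ \Big|\ s_1,\dots,s_h\Big].$$

*Proof.* Part (a) is the inequality of Xu et al. For any $\lambda'$, concavity gives $u(v'-\lambda')\le u(v-\lambda)+\Lambda(v'-v+\lambda-\lambda')$. Integrate against $p$, and use $p\Lambda=1$ and $0\le\Lambda\le L$. For (b), insert a threshold of the larger OCE into the smaller one. Part (c) follows from (a) by backward induction. ∎

**Lemma 2.** *(a) Fix the shape and rewards of a tree. It is regular for almost every choice of $(p_x)$.*

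*(b) In a regular tree, replace each $p_x$ by $p_x+tD_x$, where $D_x$ sums to zero. As $t\downarrow0$, the mean root value satisfies*

$$J(t)\le J(0)+t\sum_xd(x)W(x)\,D_xf_x+o(t).$$

*Proof.* (a) The values of the children of $x$ do not depend on $p_x$. The map $p\mapsto\rho_p(v)$ is convex on the simplex, and every threshold gives a subgradient $u(v-\lambda)$. So $(p,v)$ is regular wherever this map is differentiable, which is almost everywhere. Apply Fubini's theorem at each node.

(b) Let $v^t$ and $\lambda_x^t$ be the perturbed values and thresholds. By Lemma 1(a),

$$v^t(x)-v(x)\le tD_xu(v^t-\lambda_x^t)+p_x[\Lambda(v^t-v)].$$

We have $v^t\to v$, and every limit point of $\lambda_x^t$ is a threshold of $(p_x,v)$. Since $D_x$ annihilates constants, regularity gives $D_xu(v^t-\lambda_x^t)\to D_xf_x$. Unroll the inequality from the roots. ∎

**Lemma 3.** *The bounds (5) hold, and there are positive weights satisfying (3).*

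*Proof.* At level $h$, the children's values and the threshold lie in $[0,H-h]$. By concavity, $f_x$ ranges over an interval of length at most $|u(h-H)|$, so $\sigma_x\le|u(h-H)|/2$. Also $p_x\Lambda^2\le\max\Lambda\le u'_-(h-H)$. This gives the upper bound in (5).

Next take two children with values 1 and 0 and probabilities $q$ and $1-q$. Their OCE $\psi(q)$ is Lipschitz and goes from 0 to 1. Where $\psi$ is differentiable, the node is regular and $\sigma=\psi'(q)\sqrt{q(1-q)}$. Since $\int_0^1dq/\sqrt{q(1-q)}<4$, some such node has $\sigma\ge1/4$. It can be placed at any level $h<H$. In particular, $\Phi\ge1/4$.

The achievable vectors $(\Sigma_h)$ form a bounded convex set, because trees can be mixed at the roots. Let $\bar\Sigma$ maximize $\sum_h\sqrt{\Sigma_h}$ over its closure. Each coordinate can be made positive, and the square root has infinite slope at 0, so all $\bar\Sigma_h>0$. First-order optimality gives $\sum_h\Sigma_h/\sqrt{\bar\Sigma_h}\le\Phi$ on the set. Take $\eta_h=\Phi\sqrt{\bar\Sigma_h}$. ∎

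**Lemma 4.** *Let $\tilde P_i=P_i\cdot(1+g_i)$, where $P_ig_i=0$ and $\|g_i\|_\infty\le1/(2H)$. Let $\tilde J$ be the value under $\tilde P$. For every policy,*

$$|\tilde J(\pi)-J(\pi)|^2\le2\sum_i\eta_id_i^\pi P_ig_i^2.$$

*Proof.* The histories of positive probability under $\pi$ form a tree. At a node $x$ where $\pi$ uses $i$, put $p_x=P_i$ and $D_x=P_i\cdot g_i$. The mean root value $J(t)$ along $p^t=p+tD$, $0\le t\le1$, is Lipschitz by Lemma 1.

Suppose the tree $p^t$ is regular and $J'(t)$ exists. Put $\chi_x^2=\sum_yD_x(y)^2/p_x^t(y)$, so that $|D_xf_x|\le\sigma_x\chi_x$ in that tree. Lemma 2(b) for $\pm D$, the Cauchy–Schwarz inequality and (3) give

$$|J'(t)|^2\le\sum_h\eta_h\sum_{x\text{ at level }h}d^t(x)\chi_x^2.\tag{6}$$

By Lemma 2(a) and Fubini's theorem, almost every small translate of the segment is regular for almost every $t$. Integrate $|J'|$ along such translates and let the translation tend to zero. By continuity, $|J(1)-J(0)|^2$ is at most the maximum over $t$ of the right side of (6).

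Finally, $d^t(x)\le(1+\frac1{2H})^{H-2}d(x)$ and $\chi_x^2\le(1-\frac1{2H})^{-1}P_ig_i^2$. The product of these two factors is at most $\sqrt e<2$. ∎

## Appendix B. Proof of Theorem 1

We write $x\lesssim y$ if $x\le(SAHL^H\log K)^Cy$ for an absolute constant $C$. Thus $\iota\lesssim1$, and $\Phi\lesssim1$ by (5).

Block $\ell\ge1$ starts after $2T_\ell-T_0\ge T_\ell$ episodes, so every block that starts has $T_\ell\le K$. We let the last block run to its end, which can only increase the regret.

### B.1 Preparations for the Proof of Theorem 1

Define

$$\nu_i(t)=\sum_{j\le t}d_i^{\pi_j},\quad m_i(t)=\nu_i(t)+n_0,\quad\delta_i(t)=(\nu_i(t)+1)^{-1/2},\quad\omega_t(\pi)=\sum_id_i^\pi\delta_i(t)^2 .$$

These depend only on the list of policies, so they are the same in every block. We often omit $t$. Let $\mathcal G$ be the event that, in every block and for all $t,i,s'$,

$$|n_i(t,s')-\nu_i(t)P_i(s')|\le\iota\sqrt{\nu_i(t)P_i(s')+1}.\tag{7}$$

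**Lemma 5.** *We have $\Pr(\mathcal G)\ge1-K^{-2}$. On $\mathcal G$:*

*(a) $|n_i-\nu_i|\lesssim1/\delta_i$, $\ n_i+1\lesssim\nu_i+1\lesssim n_i+1$, and $LH\|\hat P_i-P_i\|_1\le\zeta_i\lesssim\delta_i$.*

*(b) $|(\hat P_i-P_i)e|\lesssim\delta_i\sqrt{P_ie^2}+\delta_i^2\|e\|_\infty$ for every function $e$.*

*(c) For every $\pi$, $\ \big(\sqrt{\hat d_i^\pi}-\sqrt{d_i^\pi}\big)^2\lesssim\omega(\pi)$ and $\omega(\pi)\lesssim\hat\omega(\pi)\lesssim\omega(\pi)$.*

*Proof.* Let $n$ be a sum of adapted indicators with compensator $\nu$. For $|\xi|\le1$, the process $\exp(\xi(n-\nu)-\xi^2\nu)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{1-\iota}$ we have $\xi(n-\nu)\le\xi^2\nu+\iota-1$ at all times. Take a union bound over $\xi=\pm j^{-1/2}$ with $j\le2K$, over $(i,s')$, and over at most $2K$ blocks. The choice $j=\max\{1,\lceil\nu\rceil\}$ gives (7).

(a) Summing (7) gives $|n_i-\nu_i|\le S\iota\sqrt{\nu_i+1}$, and hence $\nu_i+1\le4S^2\iota^2(n_i+1)$. If $n_i\ge1$, then

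$$\|\hat P_i-P_i\|_1\le\frac{2S\iota\sqrt{\nu_i+1}}{n_i}\le\frac{8S^2\iota^2}{\sqrt{n_i+1}}.$$

If $n_i=0$, the last bound is trivial.

(b) By (7) and (a), $|\hat P_i(s')-P_i(s')|\lesssim\delta_i\sqrt{P_i(s')}+\delta_i^2$. This also holds when $n_i=0$, since then $1\lesssim\delta_i^2$. Multiply by $|e(s')|$ and sum.

(c) Treating the cases $P_i(s')\le\delta_i^2$ and $P_i(s')>\delta_i^2$ separately, the same bound gives $\|\sqrt{\hat P_i}-\sqrt{P_i}\|_2^2\lesssim\delta_i^2$. Replace $P$ by $\hat P$ one step at a time, starting from the last step. Each replacement changes the trajectory law by a squared Hellinger distance $\lesssim\omega(\pi)$. The triangle inequality gives the first claim, and then $\hat\omega\lesssim\omega$ follows from (a). Exchanging the roles of $P$ and $\hat P$ gives $\omega\lesssim\hat\omega$. ∎

**Lemma 6.** *On $\mathcal G$, for every $t<T_0$ we have $\pi^*\in\Pi_t$, and every $\pi\in\Pi_t$ satisfies*

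$$\omega_t(\pi)\lesssim\frac1{t+1},\qquad E^\pi[V_h^*-V_h^\pi]\lesssim\frac1{\sqrt{t+1}}\quad\text{for all }h.$$

*Proof.* Lemmas 1(b) and 5(a) show by induction that $Q^-\le Q^*\le Q^+$ and that optimal actions stay active.

The sequence $\bar\omega_t=\max_{\pi\in\Pi_t}\omega_t(\pi)$ is nonincreasing. By Lemma 5(c), $\bar\omega_j\lesssim\omega_j(\pi_{j+1})$. Therefore

$$(t+1)\bar\omega_t\lesssim\sum_i\sum_{j=0}^t\frac{d_i^{\pi_{j+1}}}{\nu_i(j)+1}\le2SAH\log(t+2)\lesssim1.$$

Let $w_h(s)$ be the largest value of $Q_h^+-Q_h^-$ among the active actions at $s$. Then $w_H=0$. Lemma 1 gives $w_h(s)\le\max_a\{4\zeta_i+LP_iw_{h+1}\}$, with the maximum over active $a$. If $\pi'\in\Pi_t$ selects these maximizers, then

$$w_h(s)\le4L^HE^{\pi'}\Big[\sum_{j=h}^{H-1}\zeta_{i_j}\ \Big|\ s_h=s\Big].$$

The policy that follows $\pi$ before step $h$ and $\pi'$ from then on lies in $\Pi_t$. Hence $E^\pi w_h\lesssim\sqrt{\bar\omega_t}$ by Cauchy–Schwarz.

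An active action $a$ and an optimal action $a^*$ satisfy $Q^+_h(s,a)\ge Q_h^-(s,a^*)$. So $V_h^*(s)-Q_h^*(s,a)\le2w_h(s)$, and

$$0\le V_h^*-V_h^\pi\le2w_h+LP_{i_h}(V^*_{h+1}-V^\pi_{h+1}).$$

Unroll this and take expectations. ∎

We now define the two noise statistics. For $i=(h,s,a)$, fix a threshold $\lambda_i$ and a density $\Lambda_i$ for $(P_i,V^*_{h+1})$. Put

$$f_i=u(V_{h+1}^*-\lambda_i),\qquad p_0=4SH^2\iota^2/n_0,\qquad G_i=\{s':P_i(s')\ge p_0\}.$$

Let $\mathcal L_i$ consist of the functions $(F-\bar F)1_{G_i}$, where $F\in\mathrm{span}\{f_i,\Lambda_i\}$ and $\bar F$ is the mean of $F$ under $P_i(\cdot\,|\,G_i)$. If $G_i$ is empty, set $\bar F=0$. This space is deterministic, has dimension at most 2, and consists of mean-zero functions. Let $\phi_i$ be the vector formed by an orthonormal basis of $\mathcal L_i$ in $L^2(P_i)$. Within a block, define

$$Z_i(t)=\sum_{s'}n_i(t,s')\phi_i(s'),\qquad X_t(\pi)=\sum_i\frac{\eta_id_i^\pi}{m_i(t)},\qquad Y_t(\pi)=\sum_i\frac{\eta_id_i^\pi|Z_i(t)|^2}{m_i(t)^2}.$$

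In Lemmas 7–9, we fix a block $\ell\ge1$ and let $T\le t<2T$. By Lemma 6, on $\mathcal G$ every $\pi\in\Pi$ satisfies

$$\omega_t(\pi)\le\omega_T(\pi)\lesssim n_0^{-2},\qquad E^\pi[V_h^*-V_h^\pi]\lesssim n_0^{-1}.\tag{8}$$

**Lemma 7.** *On $\mathcal G$, every $\pi\in\Pi$ satisfies $|\hat J(\pi)-J(\pi)|-\sqrt{2Y_t(\pi)}\lesssim n_0^{-3/2}$.*

*Proof.* **The surrogate.** Let $g_i=\langle Z_i,\phi_i\rangle/m_i$ and $\tilde P_i=P_i\cdot(1+g_i)$. Since $P_i\phi_i=0$, Bessel's inequality and (7) give

$$|Z_i|^2\le\sum_{s'\in G_i}\frac{(n_i(s')-\nu_iP_i(s'))^2}{P_i(s')}\le S\iota^2(\nu_i+1/p_0)\le S\iota^2m_i.$$

Thus $P_ig_i^2=|Z_i|^2/m_i^2\le S\iota^2/m_i$. As $g_i$ vanishes outside $G_i$, we get $\|g_i\|_\infty^2\le S\iota^2/(n_0p_0)=1/(4H^2)$. Lemma 4 now gives $|\tilde J(\pi)-J(\pi)|\le\sqrt{2Y_t(\pi)}$. It remains to compare $\tilde J$ with $\hat J$.

**One transition.** Drop the index $i$. For $\psi\in\mathcal L$ we have $P\psi=0$ and $\tilde P\psi=(n/m)\hat P\psi$. Also $|1-n/m|\lesssim(n_0+\sqrt m)/m\le2\sqrt{n_0}\,\delta$. Together with Lemma 5(b) and $Pg^2\lesssim\delta^2$, this gives, for $\psi\in\mathcal L$ and arbitrary $e$,

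$$|(\hat P-\tilde P)\psi|\lesssim\sqrt{n_0}\,\delta^2\|\psi\|_\infty,\qquad|(\hat P-\tilde P)e|\lesssim\delta\sqrt{Pe^2}+\delta^2\|e\|_\infty.\tag{9}$$

Take any $v$ with values in $[0,H-1]$. Write $V^*=V^*_{h+1}$ and $\Delta=P|v-V^*|$. By Lemma 1(b),

$$|\rho_{\hat P}(v)-\rho_{\tilde P}(v)|\le|(\hat P-\tilde P)u(v-\lambda')|,$$

where $\lambda'$ is a threshold of $(P',v)$ for some $P'\in\{\hat P,\tilde P\}$.

Put $F=f+(\lambda-\lambda')\Lambda$. Concavity gives $F\ge u(V^*-\lambda')$ pointwise. Since $P\Lambda=1$ and $\lambda'$ is optimal for $(P',v)$,

$$\begin{aligned}P|F-u(V^*-\lambda')|&=\rho_P(V^*)-\lambda'-Pu(V^*-\lambda')\\&\le2\max_{0\le y\le H-1}|P'u(v-y)-Pu(V^*-y)|\lesssim\delta+\Delta .\end{aligned}$$

Write $u(v-\lambda')=\bar F+\psi+e$ with $\psi=(F-\bar F)1_G\in\mathcal L$. Then

$$e=\big(u(v-\lambda')-F\big)+(F-\bar F)1_{G^c}.$$

We have $\|\psi\|_\infty,\|e\|_\infty\lesssim1$ and $P(G^c)\le Sp_0\lesssim1/n_0$. Hence $Pe^2\lesssim P|e|\lesssim\delta+\Delta+1/n_0$. By (9) and the AM–GM inequality,

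$$|\rho_{\hat P}(v)-\rho_{\tilde P}(v)|\lesssim n_0^{1/2}\delta^2+n_0^{-1/2}(\delta+\Delta+1/n_0).\tag{10}$$

This holds for all $v$ simultaneously.

**Summation.** Apply Lemma 1(c) to $(\hat P,\tilde P)$, and use (10) with $v=\hat V^\pi_{h+1}$. The trajectory law under $\tilde P$ is at most twice that under $P$, so we may take expectations under $P$. By (8),

$$E^\pi\sum_h\delta_{i_h}^2\lesssim n_0^{-2},\qquad E^\pi\sum_h\delta_{i_h}\lesssim n_0^{-1}.$$

Lemma 1(b,c) for $(\hat P,P)$ then gives $E^\pi|\hat V_h^\pi-V_h^\pi|\lesssim n_0^{-1}$. With (8), it follows that $E^\pi|\hat V_h^\pi-V_h^*|\lesssim n_0^{-1}$. Therefore $|\hat J(\pi)-\tilde J(\pi)|\lesssim n_0^{-3/2}$. ∎

**Lemma 8.** *On $\mathcal G$, for $\pi\in\Pi$, the bonus term in (4) differs from $\gamma X_t(\pi)-\frac\gamma8X_T(\pi)$ by $\lesssim\sqrt K\,n_0^{-5/2}$.*

*Proof.* Let $n_i,m_i$ be evaluated at either $t$ or $T$. By Lemma 5 and (8),

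$$|\hat d_i^\pi-d_i^\pi|\lesssim\frac{\sqrt{d_i^\pi}}{n_0}+\frac1{n_0^2},\qquad\frac{d_i^\pi}{m_i}\lesssim\frac1{n_0^2},\qquad n_0\le m_i\lesssim n_i+n_0.$$

Therefore

$$\Big|\frac{\hat d_i^\pi}{n_i+n_0}-\frac{d_i^\pi}{m_i}\Big|\lesssim\frac{|\hat d_i^\pi-d_i^\pi|}{m_i}+\frac{d_i^\pi}{m_i^{3/2}}\lesssim n_0^{-5/2}.$$

Finally, $\gamma\eta_i\le4\sqrt{T\eta_i}\lesssim\sqrt K$. ∎

The next lemma does not condition on $\mathcal G$.

**Lemma 9.** *We have $EY_t(\pi^*)\le4EX_T(\pi^*)$ and*

$$E\sum_{t=T}^{2T-1}Y_t(\pi_{t+1})\le4N+4E\sum_{t=T}^{2T-1}X_t(\pi_{t+1}).$$

*Proof.* Fix $i$. Write $Z,m$ for the values at time $t$ and $Z',m'$ for those at time $t+1$. Put $d=d_i^{\pi_{t+1}}$, and let $E_t$ condition on everything before the next episode, including its policy. Then $m'=m+d$ is known, $E_tZ'=Z$, and $E_t|Z'|^2\le|Z|^2+2d$.

The replayed policies are fixed when the block starts. So, given the earlier blocks, $m(T)$ is known and $|Z(T)|^2$ has mean at most $2m(T)$.

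Since $d/(m+d)^2\le1/m-1/(m+d)$, the process $|Z|^2/m^2+2/m$ is a supermartingale. Its mean at time $T$ is at most $4E[1/m(T)]$. Multiply by the deterministic number $\eta_id_i^{\pi^*}$ and sum over $i$ to get the first claim.

Since $d\le1\le m$, we also have

$$E_t\frac{|Z'|^2}{m'}\le\frac{|Z|^2}m-\frac{d|Z|^2}{2m^2}+\frac{2d}m.$$

Telescoping gives $E\sum_td|Z|^2/m^2\le4+4E\sum_td/m$. Multiply by $\eta_i$ and sum over $i$. ∎

### B.2 Proof of Theorem 1

Fix a block $\ell\ge1$. On $\mathcal G$ we have $\pi^*\in\Pi$, so (4) at $\pi_{t+1}$ is at least (4) at $\pi^*$ minus $1/K$. Apply Lemmas 7 and 8 to both policies, and use $\sqrt{2Y}\le\gamma Y/32+16/\gamma$. This gives

$$\begin{aligned}J(\pi^*)-J(\pi_{t+1})+\gamma X_t(\pi^*)\le{}&\frac\gamma8X_T(\pi^*)+\frac\gamma{32}\big(Y_t(\pi^*)+Y_t(\pi_{t+1})\big)\\&+\gamma X_t(\pi_{t+1})-\frac\gamma8X_T(\pi_{t+1})+\frac{32}\gamma+\tau .\end{aligned}\tag{11}$$

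On $\mathcal G$ we can take $\tau\lesssim K^{-1}+n_0^{-3/2}+\sqrt K\,n_0^{-5/2}\lesssim K^{-4/7}$. Off $\mathcal G$, (11) holds with $\tau\lesssim\sqrt K$, because $Y\ge0$ and $\gamma X\lesssim\sqrt K$. Hence $E\tau\lesssim K^{-4/7}$.

Let $R_\ell=E\sum_{t=T}^{2T-1}(J(\pi^*)-J(\pi_{t+1}))$. Sum (11) over $t$, use $X_t\ge X_{2T}$, and apply Lemma 9:

$$\begin{aligned}R_\ell+\gamma T\,EX_{2T}(\pi^*)\le{}&\frac{\gamma T}4EX_T(\pi^*)+\frac{\gamma N}8+\frac{32T}\gamma+TE\tau\\&+\gamma E\sum_t\Big(\frac98X_t(\pi_{t+1})-\frac18X_T(\pi_{t+1})\Big).\end{aligned}$$

To bound the last sum, fix $i$ and let $\varphi(m)=\big(\frac9{8m}-\frac1{8m_i(T)}\big)_+$. This function is nonincreasing, and the increments of $m_i$ are at most 1. Therefore

$$\sum_t\big(m_i(t+1)-m_i(t)\big)\varphi(m_i(t))\le\varphi(m_i(T))+\int_{m_i(T)}^\infty\varphi\le1+\Big(\frac98\log9-1\Big)<\frac52 .$$

So the last sum is at most $5N/2$.

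Put $z_\ell=\gamma_\ell T_\ell\,EX_{T_\ell}(\pi^*)$. Then $\gamma T\,EX_{2T}(\pi^*)=2^{-3/2}z_{\ell+1}\ge z_{\ell+1}/4$. Substituting $\gamma=4\sqrt{T/N}$ gives

$$R_\ell+\frac{z_{\ell+1}}4\le\frac{z_\ell}4+18.5\sqrt{NT_\ell}+T_\ell E\tau.$$

By (8) and $\Pr(\mathcal G^c)\le K^{-2}$, we have $z_1\lesssim\sqrt{T_0}$. By Lemma 6, playing $\pi_1,\dots,\pi_{T_0}$ has expected regret $R_0\lesssim\sqrt{T_0}$.

The expected regret of the whole of block $\ell$, replay included, is $R_0+\dots+R_\ell$. By telescoping, this is at most $18.5(2+\sqrt2)\sqrt{NT_\ell}$ plus a term $\lesssim K^{3/7}$. There are $O(\log K)$ blocks, and $\sum_{\ell\ge1}\sqrt{T_\ell}\le(2+\sqrt2)\sqrt K$. Since $18.5(2+\sqrt2)^2<216$ and $N=SA\Phi^2$, the regret bound follows. The bounds (5) were proved in Lemma 3. ∎

## Appendix C. Proof of Theorem 2

**Step 1: Constructing the hard MDP instances.** For a node $x$ at level $h<H$, put $\Sigma(x)=d(x)W(x)^2\sigma_x^2$. If $\Sigma(x)>0$, represent $x$ by $k_x=\lceil S\Sigma(x)/(2\Sigma_h)\rceil$ states, called *test states*. Represent every other node by one state. Each level then uses at most $S$ states.

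Copies inherit the reward of their node, for all actions. Entering a node, initially or by a transition, means entering a uniformly random copy of it. The histories of this *base chain* form a regular tree with the same values, densities and variances. Call its mean root value $J_0$.

For a test state $z$ that copies $x$, put

$$d(z)=\frac{d(x)}{k_x},\qquad\epsilon_z=\frac12\sqrt{\frac A{Kd(z)}},\qquad\psi_z=\frac{f_x-p_xf_x}{\sigma_x}.$$

Choose secret actions $\theta(z)$ independently and uniformly. At $z$, action $\theta(z)$ uses $p_x$, and every other action uses $p_x\cdot(1-\epsilon_z\psi_z)$. The latter is a distribution for large $K$. At all other states, every action follows the base chain.

**Step 2: Bounding the regret from below.** Let $N_{z,a}$ be the sum, over episodes $k$, of the probability in the base chain that $\pi^k$ takes $a$ at $z$, given that $z$ is visited. Thus $\sum_aN_{z,a}=K$.

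Playing the secret actions has value $J_0$. Any other policy perturbs the history tree by $K^{-1/2}$ times a fixed direction. There are finitely many policies and secrets, so Lemma 2(b) applies with a uniform error term. It gives

$$\mathrm{Regret}\ge\sum_zd(z)W(x)\sigma_x\epsilon_z\,E[K-N_{z,\theta(z)}]-o(\sqrt K),\tag{12}$$

uniformly over algorithms.

**Step 3: Bounding $N_{z,\theta(z)}$.** Fix $z$ and all the other secrets. Let $\mathbb P_a$ be the law of the interaction when $\theta(z)=a$. Let $\mathbb P_0$ be the law when every action at $z$ is perturbed. Within an episode, the probabilities of histories are within a factor $1+o(1)$ of those in the base chain. The chain rule for relative entropy therefore gives

$$\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le(1+o(1))\,d(z)E_0[N_{z,a}]\,\epsilon_z^2/2 .$$

The average of the right side over $a$ is $1/8+o(1)$. By the Pinsker and Jensen inequalities,

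$$\frac1A\sum_a\frac{E_aN_{z,a}}K\le\frac1A+\frac14+o(1)\le\frac34+o(1).$$

**Step 4: Summing over the test states.** Averaging (12) over $\theta$ shows that, for some $\theta$, the regret is at least

$$\frac{\sqrt{AK}}8\sum_x\sqrt{k_x\Sigma(x)}-o(\sqrt K)\ge\frac{\sqrt{SAK}}{8\sqrt2}\sum_h\sqrt{\Sigma_h}-o(\sqrt K).$$

For a fixed initial state, leave the root uncopied and unperturbed. Only the term $h=1$ is lost. ∎

## Appendix D. Proof of Theorem 3

For a node at level $h$, write $j=H-h$. A *top* child starts a deterministic path with all rewards 1, so its value is $j$. A *bottom* child starts one with all rewards 0.

The trees for the lower bounds in (a), (b) and (d) consist of one path, the *spine*, with at most one top and one bottom child attached at each spine node. In Appendix C, all top paths can share one state per level, and so can all bottom paths. This does not change the history tree. So $\lceil S/2\rceil+2\le S$ states suffice whenever $S\ge4$.

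**(a) Upper bound.** Put $b=2c$, $\kappa=3-2\sqrt2$ and $z=1+bv\ge1$. At a node $x$, let $w=2+b\lambda_x\in[2,2+bj]$, and let $q=p_x\cdot\Lambda$, which is a distribution. We have $\Lambda=(w-z)_+$ and $f_x=(1-\Lambda^2)/(2b)$. Hence

$$\rho_{p_x}(v)=\lambda_x+\frac{1-q\Lambda}{2b}.\tag{13}$$

Since $q\Lambda=w-qz$ and $r(x)\ge0$, this gives $1\le qz\le2z(x)+1-w$. In particular, $w\le2z(x)$.

Let $\vartheta=2+\sqrt2$ and $\xi=1-1/\vartheta=2^{-1/2}$. Put $B=(1-\xi)\xi^{\vartheta-1}$. Calculus gives $(y-s)s^{\vartheta-1}\le By^\vartheta$ for $0\le s\le y$. Also $2^\vartheta B^2=2(1-\xi)^2=\kappa$. Using the inequality twice,

$$\begin{aligned}p_x[\Lambda^2z^\vartheta]=q[(w-z)z^\vartheta]&\le Bw^\vartheta\,(2z(x)+1-w)\le B^2w\,(2z(x)+1)^\vartheta\\&\le\kappa w(1+1/w)^\vartheta z(x)^\vartheta\le\kappa(bj+11)\,z(x)^\vartheta .\end{aligned}$$

The last step uses $w(1+1/w)^4\le w+9$ for $w\ge2$. Each factor $\kappa(bj+11)$ exceeds 1, and $z\ge1$. So at every level,

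$$\sum_xd(x)W(x)^2\le(1+bH)^\vartheta\prod_{j=1}^{H-1}\kappa(bj+11)\le H^{O_c(1)}(\kappa b)^HH!\,.$$

Finally, $\sigma_x\le|u(-H)|$ is polynomial in $H$, and $\kappa b=(2-\sqrt2)^2c$.

**(a) Lower bound.** We arrange that the spine node with index $j$ has value $\xi(j+1)$. For $j<j_0$, give it reward $\xi$ and no top or bottom child. For $j\ge j_0$, give it reward 0 and a spine, a bottom and a top child. Their probabilities are, in that order,

$$\frac{q_j}{bj(1-\xi)},\qquad\frac{1-q_j}{bj},\qquad\text{and the remainder,}$$

where $q_j=2-\sqrt2+(2+\sqrt2/b)/j$. All three are positive if $j_0=j_0(c)$ is large.

With $\lambda=j-1/b$, the slopes at the three children are $bj(1-\xi)$, $bj$ and $0$. Their mean is 1, so $\lambda$ is the unique threshold. By (13), the node has value $(j+q_j\xi j-1/b)/2=\xi(j+1)$, as required.

The spine transition multiplies $dW^2$ by $q_jbj(1-\xi)\ge\kappa bj$. The node with index $j_0$ has a variance $\sigma^2>0$ that depends only on $c$. For $H\ge j_0+2$ we conclude that

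$$\Sigma_{H-j_0}\ge\sigma^2\prod_{j=j_0+1}^{H-1}\kappa bj .$$

Smaller $H$ are covered by $\Phi\ge1/4$.

**(b)** We have $\Lambda\le1/\alpha$, with equality on $\{v<\lambda\}$. So $p_x\{v<\lambda\}\le\alpha$, which gives $\sigma_x^2\le j^2/\alpha$ and $\Sigma_h\le j^2\alpha^{-h}$. The upper bound follows from $\sum_{j\ge1}j\alpha^{(j-1)/2}=(1-\sqrt\alpha)^{-2}$.

For the lower bound, give the spine zero rewards. Continue along it with probability $q<\alpha$, and otherwise move to a top child. The unique threshold is $j$, and the density on the spine is $1/\alpha$. Hence $\Sigma_{H-1}=(q/\alpha^2)^{H-1}(1-q)$. Let $q\uparrow\alpha$.

**(c)** Here $\lambda_x=\rho_{p_x}(v)$, $\Lambda=e^{\beta(v-\lambda_x)}$ and $f_x=(\Lambda-1)/\beta$. Let $W_h$ be the weight at level $h$ along a random path. Then $\beta^2\Sigma_h=EW_{h+1}^2-EW_h^2$, so $\beta^2\sum_h\Sigma_h=EW_H^2-1$.

Given the root, $W_H$ has mean 1 and is proportional to $\exp(\beta\sum_{h\ge2}r_h)$. It therefore lies in an interval $[y,My]$ with $M=e^{|\beta|(H-1)}$. Its conditional variance is at most

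$$(My-1)(1-y)\le\frac{(M-1)^2}{4M}=\sinh^2\big(|\beta|(H-1)/2\big).$$

Apply Cauchy–Schwarz to (2).

**(d)** The upper bound follows from (5). For the lower bound, note that thresholds are unique and $\Lambda=\frac12\big(1+e^{-v}/p_x[e^{-v}]\big)$. Give the spine zero rewards.

- For odd $j$, move to the spine child or a bottom child with equal probabilities. The node has value at most $j/2$, and the spine transition multiplies $dW^2$ by at least $1/8$.
- For even $j\ge2$, move to the spine child with probability $e^{-j/2}$, and otherwise to a top child. The spine child has value at most $j/2$, so its density is at least $e^{j/2}/4$. Thus $dW^2$ is multiplied by at least $e^{j/2}/16$.

The node with $j=2$ has a fixed positive variance. Hence $\log\Sigma_{H-2}\ge H^2/8-O(H)$.

**(e)** By continuity and the proof of Lemma 2(a), there is a regular pair with $p$ positive and $\rho_p(v)<pv$. Shift $v$ so that it takes values in $[0,M]$ for an integer $M$. If $\Lambda\equiv1$, then $u(v-\lambda)=v-\lambda$ and $\rho_p(v)=pv$. Hence $\Lambda\not\equiv1$, and so $p\Lambda^2>1$.

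Let $n=\lfloor(H-2)/(M+1)\rfloor$. Build a tree that makes $n$ independent draws from $(p,v)$, followed by one draw from the two-point node in Lemma 3, all with zero reward. The sum of the outcomes is at most $nM+1\le H-n-1$, and it is paid out over the remaining levels. At each of the first $n$ levels, the children's values equal $v$ plus a constant, so $\Lambda$ is a density there. Therefore $\Sigma_{n+1}\ge(p\Lambda^2)^n/16$. ∎
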